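\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\setenumerate{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Go}{\mathbf G}
\newcommand{\No}{\mathbf N}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\Ro}{\mathbf R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\err}{\mathcal E}
\newcommand{\errw}{\mathcal E_{\mathrm w}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\al}{\alpha}

\title{Lost in continuation: Training on exact data halves the convergence order of truncated SVD in tomography}
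\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data-driven continued SVD supplements truncated singular value decomposition (SVD) by a network that is trained on exact data to predict the discarded coefficients. Its convergence theory assumes uniformly Lipschitz networks. We determine what the training produces for the Radon transform on the unit ball of $\R^d$ and Mat\'ern random images of any order $s>d/2$. At truncation degree $n$, the loss minimizer has a Lipschitz constant of exact order $n^{s-1/2}$. With the best truncation level for each method, its reconstruction error is of the order of the square root of the error of plain truncated SVD. We also find the exact rate for white noise. In both noise models the rate stays below $\delta^{1/2}$, however smooth the images are. The Lipschitz constants are unbounded for a wide class of nonstationary and anisotropic Gaussian priors as well. In contrast, training under a fixed Lipschitz bound yields regularizing networks for general operators, filters and priors, and never loses the classical rate.
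\end{abstract}

\section{Introduction}

We consider the recovery of an image $x$ from data
\begin{equation}
y_\delta=\Ao x+z,\qquad \|z\|\le\delta,
\end{equation}
with a bounded linear operator $\Ao\colon\X\to\Y$ between separable real Hilbert spaces. Schwab, Antholzer and Haltmeier \cite{regnet} proposed to follow a classical regularization $\Bo_\al$ by a network, which gives $\Ro_\al=(\Id+\No_\al)\Bo_\al$. Their main example is the data-driven continued SVD. There $\Bo_\al$ is truncated SVD, and the network predicts the discarded coefficients from the retained ones. The method is set up in two steps:
\begin{itemize}
\item For each $\al$, a network is trained on exact data.
\item Afterwards, $\al$ is chosen to minimize the mean error for noisy data.
\end{itemize}
The zero network competes in the first step, and the second step accounts for the noise. One may therefore expect the outcome to be, at worst, comparable to truncated SVD. We ask whether this is true. Can training lower the convergence rate, even with unlimited training data and with test images from the training distribution?

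\subsection*{Main results}

It can, and it does so for a standard operator and a standard image model. Let $\Ao$ be the Radon transform on the unit ball of $\R^d$, $d\ge2$, and let $x$ be a Mat\'ern field of order $s>d/2$. Write $\Bo_n$ for the SVD truncated at polynomial degree $n$, $\No_n$ for the minimizer of the expected training loss, and $\Ro_n=(\Id+\No_n)\Bo_n$. We prove that $\No_n$ has a Lipschitz constant of order $n^{s-1/2}$, and that the root mean square errors satisfy
\begin{equation}\label{eq:intro}
\inf_n\err(\Bo_n,\delta)\asymp\delta^{\frac{2s-d}{2s-1}},
\qquad
\inf_n\err(\Ro_n,\delta)\asymp\delta^{\frac12\cdot\frac{2s-d}{2s-1}} .
\end{equation}
Thus training halves the exponent, for every dimension and every smoothness.

It was left open in \cite[Section 5.2]{regnet} whether trained networks meet the hypotheses of the convergence theory. We show that both hypotheses fail for a wide class of Gaussian priors. For priors with full support, both hold as soon as a Lipschitz bound is imposed during training.

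\subsection*{Outline}

Section~\ref{sec:background} fixes the setting and reviews related work. Section~\ref{sec:main} determines the growth of the trained networks and proves \eqref{eq:intro}. Section~\ref{sec:cases} treats other priors and constrained training. Section~\ref{sec:example} discusses the planar case and the scope of the results, and Section~\ref{sec:conclusion} summarizes.

\section{Some background}\label{sec:background}

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the dimension, the smoothness parameters and the prior. The notation $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Regularizing networks}

Let $\Bo_\al=g_\al(\Ao^*\Ao)\Ao^*$ be a filter-based regularization \cite{ehn}. The operators $\Bo_\al\Ao$ are uniformly bounded and converge pointwise to the orthogonal projection onto $\ker(\Ao)^\perp$ as $\al\to0$.

\begin{definition}[Adapted networks, \cite{regnet}]\label{def:adapted}
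A family of maps $\No_\al\colon\X\to\X$ is adapted if the following hold:
\begin{itemize}
\item There is a Lipschitz map $\No\colon\X\to\ker(\Ao)$ with $\No_\al(\Bo_\al\Ao u)\to\No(u)$ as $\al\to0$, for every $u\in\ker(\Ao)^\perp$.
\item The maps $\No_\al$ have a common Lipschitz constant.
\end{itemize}
\end{definition}

For adapted families, the maps $(\Id+\No_\al)\Bo_\al$ are called RegNets and form a convergent regularization method \cite[Theorem 3.2]{regnet}.

We model the image as a random element $x$ of $\X$ with $\E\|x\|^2<\infty$, and call its law the prior. For a reconstruction map $\Ro$ we put
\begin{align*}
\bias(\Ro)^2&\coloneqq\E\|\Ro(\Ao x)-x\|^2,\\
\err(\Ro,\delta)^2&\coloneqq\E\sup_{\|z\|\le\delta}\|\Ro(\Ao x+z)-x\|^2 .
\end{align*}
If $\Ro$ uses finitely many data coefficients, we also put $\errw(\Ro,\delta)^2\coloneqq\E\|\Ro(\Ao x+\delta\zeta)-x\|^2$, where $\zeta$ is Gaussian white noise on $\Y$, independent of $x$. For linear $\Ro$ we have
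\begin{equation}\label{eq:split}
\begin{gathered}
\bias(\Ro)^2+\delta^2\|\Ro\|^2\le\err(\Ro,\delta)^2\le2\bias(\Ro)^2+2\delta^2\|\Ro\|^2,\\
\errw(\Ro,\delta)^2=\bias(\Ro)^2+\delta^2\|\Ro\|_{\HS}^2 .
\end{gathered}
\end{equation}
Here $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The first inequality follows by averaging over $\pm z$.

\subsection{The Radon transform}

Except in Section~\ref{sec:cap}, we take $\X=L^2(\Omega)$, where $\Omega$ is the unit ball of $\R^d$ and $d\ge2$. The operator $\Ao$ is the Radon transform with values in
\[
\Y=L^2\bigl(\mathbb S^{d-1}\times(-1,1),(1-\tau^2)^{(1-d)/2}\,d\omega\,d\tau\bigr).
\]
Let $Y$ run through a real orthonormal basis of spherical harmonics, and let $P_j^{(a,b)}$ denote the Jacobi polynomials. For $l=\deg Y$ and $k=l,l+2,\dots$, the Zernike polynomials
\[
Z_{k,Y}(r\omega)=\sqrt{2k+d}\;r^lP_{(k-l)/2}^{(0,\,l+d/2-1)}(2r^2-1)\,Y(\omega)
\]
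have degree $k$ and form an orthonormal basis of $\X$. There are $\asymp(k+1)^{d-1}$ of them of degree $k$. They are singular functions of $\Ao$, with singular values given by $\sigma_k^2=c_d/((k+1)\cdots(k+d-1))$; see \cite[Chapter IV]{natterer}.

Let $\X_n$ be the space of polynomials of degree at most $n$, let $\Po_n$ be the orthogonal projection onto it, and put $\Qo_n=\Id-\Po_n$. Truncated SVD with $\al=\sigma_n^2$ is denoted by $\Bo_n$. It satisfies
\begin{equation}\label{eq:B}
\Bo_n\Ao=\Po_n,\qquad\|\Bo_n\|\asymp n^{(d-1)/2},\qquad\|\Bo_n\|_\HS\asymp n^{d-1/2}.
\end{equation}

Functions on $\Omega$ are extended by zero, and $\hat f$ is the unitary Fourier transform. We will use the classical Sonine-type integral
\begin{equation}\label{eq:sonine}
\int_0^1r^{b+1}(1-r^2)^aP_j^{(a,b)}(2r^2-1)J_b(\rho r)\,dr
=(-1)^j\,\frac{2^a\Gamma(j+a+1)}{j!}\,\frac{J_{a+b+2j+1}(\rho)}{\rho^{a+1}}
\end{equation}
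for $a,b>-1$. It follows from Rodrigues' formula by termwise integration of the Bessel series. The case $a=0$ gives
\begin{equation}\label{eq:fourier}
\hat Z_{k,Y}(\rho\omega)=(-\mathrm i)^k\sqrt{2k+d}\;\rho^{-d/2}J_{k+d/2}(\rho)\,Y(\omega).
\end{equation}

\subsection{Related work}

Rates for null space networks and RegNets are derived in \cite{nullspace,regnet,hwang} under Lipschitz assumptions. In \cite{proximal} these are relaxed to calmness at the exact solutions, for networks whose effect on the data is bounded. Such results bound the error from above for networks that are stable by assumption or by construction. Loss minimizers are analyzed in \cite{spectral,explainable} for architectures that are diagonal in the singular basis. These cannot transfer information from retained to discarded coefficients.

That accurate learned reconstructions can be unstable is well known \cite{kernel}, and training with noise is an established remedy \cite{jitter}. Projection methods can also diverge, as Seidman's example shows; see \cite{seidman} and, for the data-driven setting, \cite{aspri}. We are not aware of earlier results that give the exact rate of a trained continuation, or show that it falls behind the method it continues.

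The covariance of Zernike coefficients under a power-law spectrum was computed by Noll \cite{noll} from \eqref{eq:fourier}. Our proof rests on a closed form of its Cholesky factor and of the inverse factor, with estimates that are uniform in the angular degree. The factors resemble Hosking's fractional differencing filters \cite{hosking}, and the instability is an analogue of the vanishing angle between past and future studied by Helson and Szeg\H o \cite{helson}. A related loss for polynomial projections in Sobolev norms appears in \cite{canuto}. Brownian motion conditioned on polynomial moments is studied in \cite{foster}.

\section{Stability and convergence rates of trained networks}\label{sec:main}

Throughout this section $x$ is a centered Gaussian element of $\X$, and $s>d/2$. In particular $s>1$. We write
\[
[f,g]\coloneqq\E\langle x,f\rangle\langle x,g\rangle,
\qquad
\langle f,g\rangle_{-s}\coloneqq\int_{\R^d}\hat f\,\overline{\hat g}\,(1+|\xi|^2)^{-s}d\xi,
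\]
and denote the norm of the second inner product by $\|\cdot\|_{-s}$.

\subsection{The trained network}

\begin{definition}[Priors of Mat\'ern type]
The prior is of Mat\'ern type of order $s$ if there is $c_0>0$ such that, for all $f,g\in\X$,
\begin{enumerate}[label=(M\arabic*),leftmargin=3.2em]
\item\label{m1} $[f,f]\asymp\|f\|_{-s}^2$,
\item\label{m2} $|[f,g]-c_0\langle f,g\rangle_{-s}|\lesssim\|f\|_{-s-1}\|g\|_{-s}$.
\end{enumerate}
\end{definition}

This covers the restriction to $\Omega$ of every Mat\'ern field, that is, of the stationary field with spectral density $c_0(\kappa^2+|\xi|^2)^{-s}$, $\kappa>0$.

The trained network $\No_n$ is defined as the minimizer of the loss
\begin{equation}\label{eq:loss}
\ell_n(\No)\coloneqq\E\|x-\Po_nx-\No(\Po_nx)\|^2
\end{equation}
over all continuous maps $\No\colon\X_n\to\X$. We extend it to $\X$ by $\No_n=\No_n\circ\Po_n$ and put $\Ro_n\coloneqq(\Id+\No_n)\Bo_n$.

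\begin{lemma}\label{lem:trained}
Let $[\cdot,\cdot]$ be positive definite on $\X_n$, and let $\Pi_n$ be the $[\cdot,\cdot]$-orthogonal projection onto $\X_n$. Then \eqref{eq:loss} has a unique minimizer. It is linear, takes values in $\X_n^\perp$, and satisfies
\begin{equation}\label{eq:adjoint}
\No_n^*=\Pi_n\Qo_n .
\end{equation}
The minimizer is the same if the squared norm in \eqref{eq:loss} is replaced by the $L^1$-norm.
\end{lemma}

\begin{proof}
Define $\No_n$ by \eqref{eq:adjoint} and put $\eta=\Qo_nx-\No_nx$. For $f\in\X$ we have $\langle\eta,f\rangle=\langle x,(\Id-\Pi_n)\Qo_nf\rangle$, which is uncorrelated with $\Po_nx$. Hence $\eta$ is a centered Gaussian element independent of $\Po_nx$. Both $v\mapsto\E\|\eta+v\|^2$ and $v\mapsto\E\|\eta+v\|_{L^1}$ have the unique minimizer $v=0$. For the second function this is checked pointwise on $\Omega$. Conditioning on $\Po_nx$ shows that the minimizers are the maps that agree with $\No_n$ almost surely. Since $\Po_nx$ has full support in $\X_n$, continuity gives uniqueness.
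\end{proof}

Thus $\Ro_n$ is a data-driven continued SVD in the sense of \cite{regnet}, and the lemma covers the mean absolute error used there for training.

\subsection{Orthogonalization of the Zernike polynomials}

We first study $\Pi_n$ for a pure power law. Fix $m\coloneqq\lceil s\rceil+3$. For $t\in\{s,s+1\}$ and $f,g\in\X_m^\perp$ put
\[
(f,g)_t\coloneqq\int_{\R^d}\hat f\,\overline{\hat g}\,|\xi|^{-2t}d\xi,\qquad|f|_t^2\coloneqq(f,f)_t .
\]
These forms are bounded on $\X_m^\perp$, because $|\hat f(\xi)|\lesssim|\xi|^{m+1}\|f\|$ there.

For fixed $Y$, list the polynomials $Z_{k,Y}$ with $k>m$ by increasing degree as $e_0,e_1,\dots$. We call this sequence a \emph{chain} and put
\[
\nu_i\coloneqq\deg e_i+d/2=\nu+2i,\qquad\varphi_i\coloneqq(-1)^i\sqrt{2\nu_i}\,J_{\nu_i},
\]
where $\nu=\nu_0>s+4$. By \eqref{eq:fourier}, different chains are orthogonal for $(\cdot,\cdot)_t$, and within a chain
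\begin{equation}\label{eq:gram}
(e_i,e_k)_t=\int_0^\infty\varphi_i\varphi_k\,\rho^{-2t-1}d\rho .
\end{equation}
The Weber--Schafheitlin integral \cite[Section 13.41]{watson} gives
\begin{equation}\label{eq:diag}
\int_0^\infty\varphi_i^2\rho^{-2t-1}d\rho
=\frac{\nu_i\,\Gamma(2t+1)\Gamma(\nu_i-t)}{4^t\,\Gamma(t+1)^2\Gamma(\nu_i+t+1)}\asymp\nu_i^{-2t}.
\end{equation}
This also holds for $i=-1$, with $\nu_{-1}=\nu-2$. All constants below are independent of the chain.

\begin{lemma}[Cholesky factors]\label{lem:chol}
Let $q_0,q_1,\dots$ arise from a chain by Gram--Schmidt orthonormalization in $(\cdot,\cdot)_s$. Write $e_k=\sum_{j\le k}b_{kj}q_j$ and $q_j=\sum_{i\le j}a_{ji}e_i$. Then
\begin{gather}
|b_{kj}|\lesssim\nu_k^{-s}(k-j+1)^{-s-1},\qquad b_{kk}\asymp\nu_k^{-s},\label{eq:b}\\
a_{ji}\asymp\nu_i^s\,(j-i+1)^{s-1}\Bigl(\frac{i+1}{j+1}\Bigr)^{s}\Bigl(\frac{\nu_i}{\nu_j}\Bigr)^{1/2},\label{eq:a}\\
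\|q_j\|\asymp\nu_j^s(j+1)^{s-1/2},\qquad|q_j|_{s+1}\lesssim\nu_j^{-3/4}.\label{eq:q}
\end{gather}
In particular, all $a_{ji}$ are positive.
\end{lemma}

\begin{proof}
Put $\beta=\nu-s-1$. By \eqref{eq:sonine} with $(a,b)=(s,\beta)$, the function $\rho^{-s-1}\varphi_i$ is the Hankel transform of order $\beta$ of
\[
\sqrt2\,\gamma_i\,r^\beta(1-r^2)_+^sP_i^{(s,\beta)}(2r^2-1),
\qquad
\gamma_i\coloneqq\frac{\nu_i^{1/2}\,i!}{2^s\Gamma(i+s+1)}\asymp\frac{\nu_i^{1/2}}{(i+1)^s}.
\]
The Hankel transform is unitary on $L^2(r\,dr)$. By \eqref{eq:gram} and the substitution $\tau=r^2$, the map $e_i\mapsto\gamma_iP_i^{(s,\beta)}(2\tau-1)$ is therefore an isometry from $|\cdot|_s$ into $L^2((0,1),\tau^\beta(1-\tau)^{2s}d\tau)$. It must send $q_j$ to the orthonormal polynomial $h_j^{-1/2}P_j^{(2s,\beta)}(2\tau-1)$, where
\[
h_j=\frac{\Gamma(j+2s+1)\Gamma(j+\nu-s)}{(\nu_j+s)\,j!\,\Gamma(j+\nu+s)}\asymp(j+1)^{2s}\nu_j^{-2s-1}.
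\]

The connection formula \cite[Section 7.1]{aar} states that $P_k^{(a,\beta)}=\sum_{j\le k}c_{kj}(a,a')P_j^{(a',\beta)}$ with
\begin{multline*}
c_{kj}(a,a')=\frac{(a-a')_{k-j}}{(k-j)!}\cdot\frac{\Gamma(k+\beta+1)}{\Gamma(k+\beta+a+1)}\\
\cdot\frac{(2j+\beta+a'+1)\Gamma(j+\beta+a'+1)}{\Gamma(j+\beta+1)}\cdot\frac{\Gamma(k+j+\beta+a+1)}{\Gamma(k+j+\beta+a'+2)},
\end{multline*}
where $(\cdot)_{k-j}$ is the rising factorial. We have $k+\beta\asymp k+j+\beta\asymp\nu_k$ and $j+\beta\asymp\nu_j$. By Stirling's formula, for $a,a'\in\{s,2s\}$ the product of the last three factors is $\asymp(\nu_j/\nu_k)^{a'+1}$. Moreover,
\[
b_{kj}=\gamma_k\,c_{kj}(s,2s)\,h_j^{1/2},\qquad a_{ji}=h_j^{-1/2}c_{ji}(2s,s)\,\gamma_i^{-1}.
\]
The first identity shows that $b_{kj}$ equals $(-s)_{k-j}/(k-j)!$ times a positive number of order
\[
\nu_k^{-s}\Bigl(\frac{j+1}{k+1}\Bigr)^s\Bigl(\frac{\nu_j}{\nu_k}\Bigr)^{s+1/2}.
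\]
Since $|(-s)_u|/u!\lesssim(u+1)^{-s-1}$, this gives \eqref{eq:b}. The second identity and $(s)_u/u!\asymp(u+1)^{s-1}$ give \eqref{eq:a}. The first part of \eqref{eq:q} follows from $\|q_j\|^2=\sum_ia_{ji}^2$, using the terms with $i\ge j/2$ for the lower bound.

For the second part put $\psi=\sum_{i\le j}a_{ji}\varphi_i$, so that
\[
|q_j|_{s+1}^2=\sum_{i\le j}a_{ji}\int_0^\infty(\rho^{-2}\varphi_i)\,\psi\,\rho^{-2s-1}d\rho .
\]
Applying $J_\mu/\rho=(J_{\mu-1}+J_{\mu+1})/(2\mu)$ twice expresses $\rho^{-2}\varphi_i$ through $\varphi_{i-1}$, $\varphi_i$ and $\varphi_{i+1}$, with coefficients $\mathcal O(\nu_i^{-2})$. In $L^2(\rho^{-2s-1}d\rho)$, the function $\psi$ has norm one and is orthogonal to $\varphi_0,\dots,\varphi_{j-1}$. Only $\varphi_{-1}$, $\varphi_j$ and $\varphi_{j+1}$ contribute. By the Cauchy--Schwarz inequality, \eqref{eq:diag} and \eqref{eq:a},
\[
|q_j|_{s+1}^2\lesssim\nu_j^{-2}+a_{j0}\,\nu^{-s-2}
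\lesssim\nu_j^{-2}+\nu^{-3/2}(j+1)^{-1}\nu_j^{-1/2}\lesssim\nu_j^{-3/2}.
\]
The last step uses $\nu(j+1)\ge\nu_j$.
\end{proof}

\begin{lemma}[Inverse estimates]\label{lem:inverse}
For $f\in\X$, $n\ge1$ and $p\in\X_n$ we have
\begin{gather}
\|f\|_{-s}\asymp\|\Po_mf\|+|\Qo_mf|_s,\label{eq:equiv}\\
\|p\|\lesssim n^{2s}\|p\|_{-s},\qquad\|\Qo_{n-1}p\|\lesssim n^s\|p\|_{-s}.\label{eq:inverse}
\end{gather}
For every large $n$ there is a nonzero $p\in\X_n$ with $\|p\|\gtrsim n^{2s}\|p\|_{-s}$.
\end{lemma}

\begin{proof}
The upper bound for $\|f\|_{-s}$ in \eqref{eq:equiv} is immediate. Fix $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ on $\Omega$. Then $|\int f\psi|\le\|f\|_{-s}\|\chi\psi\|_{H^s}$ for smooth $\psi$. Taking polynomials for $\psi$ gives $\|\Po_mf\|\lesssim\|f\|_{-s}$, so that $g=\Qo_mf$ satisfies $\|g\|_{-s}\lesssim\|f\|_{-s}$. The same inequality bounds the derivatives of $\hat g$ of order $m+1$ on $\{|\xi|\le1\}$ by $C\|g\|_{-s}$. Those of lower order vanish at the origin. Hence $|\hat g(\xi)|\lesssim|\xi|^{m+1}\|g\|_{-s}$ for $|\xi|\le1$, and $|g|_s\lesssim\|g\|_{-s}$. This proves \eqref{eq:equiv}.

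By \eqref{eq:equiv} and the orthogonality of the chains, it suffices to prove \eqref{eq:inverse} within one chain, with $|p|_s$ on the right. Let $e_0,\dots,e_M$ be its members in $\X_n$, and write $p=\sum_{j\le M}c_jq_j$, so that $|p|_s^2=\sum c_j^2$. The first estimate follows from $\sum_{j\le M}\|q_j\|^2\lesssim n^{4s}$. The second holds because the coefficient of $e_M$ in $p$ is $c_Ma_{MM}$, and $a_{MM}\lesssim n^s$.

Finally take the chain with constant $Y$, for which $M\asymp n$, and put $p=\sum_{j\le M}q_j$. Then $\|p\|_{-s}^2\le M+1$. For $M/4\le i\le M/2$, the coefficient of $e_i$ is at least $\sum_{3M/4\le j\le M}a_{ji}\gtrsim n^{2s}$. Hence $\|p\|^2\gtrsim n^{4s+1}$.
\end{proof}

\subsection{Stability}

\begin{theorem}[Growth of the trained networks]\label{thm:growth}
For a prior of Mat\'ern type of order $s$ and all large $n$, the following hold:
\begin{enumerate}
\item\label{ga} $\|\No_n\|\asymp n^{s-1/2}$.
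\item\label{gb} $\|\Ro_n\|\asymp n^{s+d/2-1}$ and $\|\Ro_n\|_\HS\asymp n^{s+d-3/2}$.
\item\label{gc} $\bias(\Bo_n)^2\asymp n^{d-2s}$ and $\bias(\Ro_n)^2=(1-\mathcal O(1/n))\bias(\Bo_n)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Comparison with the power law.}
For $f\in\X_n^\perp$, let $\Go f$ be its $(\cdot,\cdot)_s$-orthogonal projection onto $\X_n\cap\X_m^\perp$, and put $w=f-\Go f$. By \eqref{eq:adjoint},
\begin{equation}\label{eq:decomp}
\No_n^*f=\Go f+\Pi_nw .
\end{equation}
For $p\in\X_n$ we have $(w,\Qo_mp)_s=0$, and therefore
\[
\langle w,p\rangle_{-s}=\langle w,\Po_mp\rangle_{-s}+\bigl(\langle w,\Qo_mp\rangle_{-s}-(w,\Qo_mp)_s\bigr).
\]
For $\xi\ne0$ the weights satisfy
\[
(1+|\xi|^2)^{-s}\le|\xi|^{-s-1},\qquad\bigl|(1+|\xi|^2)^{-s}-|\xi|^{-2s}\bigr|\lesssim|\xi|^{-2s-1}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:equiv} yield
\[
|\langle w,p\rangle_{-s}|\lesssim|w|_{s+1}\bigl(\|\Po_mp\|+|\Qo_mp|_s\bigr)\lesssim|w|_{s+1}\|p\|_{-s}.
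\]
By \ref{m2} the same bound holds for $|[w,p]|$. We take $p=\Pi_nw$, for which $[w,p]=[p,p]$, and use \ref{m1} and \eqref{eq:inverse}. This gives
\begin{equation}\label{eq:perturb}
\|\Pi_nw\|_{-s}\lesssim|w|_{s+1},\qquad\|\Pi_nw\|\lesssim n^{2s}|w|_{s+1}.
\end{equation}

\emph{Step 2: Upper bounds.}
The operator $\Go$ acts within each chain and vanishes on chains that do not meet $\X_n$. Consider a chain whose members in $\X_n$ are $e_0,\dots,e_M$. Then $\nu_M\asymp n$, and $\Go e_k=\sum_{j\le M}b_{kj}q_j$ for $k>M$. Lemma~\ref{lem:chol} and the triangle inequality give
\[
\|\Go e_k\|\lesssim\frac{n^{s-1/2}}{(k-M)^s},\qquad
|\Go e_k|_s\lesssim\frac{n^{-s}}{(k-M)^s},\qquad
|\Go e_k|_{s+1}\lesssim\frac{n^{-s-3/4}}{(k-M)^s}.
\]
For the third estimate, note that $(k-j+1)^{-s-1}$ increases with $j$, while $\nu_j^{-3/4}$ decreases. By Chebyshev's sum inequality, we may replace $\nu_j^{-3/4}$ by its average over $0\le j\le M$. This average is at most $4\nu_M^{-3/4}$, because $\nu_j\ge\nu_M(j+1)/(M+1)$.

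We sum over the members $e$ of one chain that have degree greater than $n$, and use \eqref{eq:diag}. This yields
\begin{equation}\label{eq:sums}
\begin{aligned}
\sum\|\Go e\|^2&\lesssim n^{2s-1},&\qquad\sum|\Go e|_s^2&\lesssim n^{-2s},\\
\sum|\Go e|_{s+1}^2&\lesssim n^{-2s-1},&\sum|e|_{s+1}^2&\lesssim n^{-2s-1}.
\end{aligned}
\end{equation}
Summing over all chains multiplies each bound by $\mathcal O(n^{d-1})$. Indeed, only $\mathcal O(n^{d-1})$ chains meet $\X_n$, and the last sum becomes $\lesssim\sum_{k>n}k^{d-1}k^{-2s-2}\lesssim n^{d-2s-2}$.

By \eqref{eq:decomp} and \eqref{eq:perturb},
\[
\|\No_n^*f\|\lesssim\|\Go f\|+n^{2s}\bigl(|f|_{s+1}+|\Go f|_{s+1}\bigr).
\]
The chains are orthogonal for each norm on the right. Hence \eqref{eq:sums} and the Cauchy--Schwarz inequality within each chain give $\|\No_n\|\lesssim n^{s-1/2}$. Summing squares over all Zernike polynomials $f$ of degree greater than $n$ gives $\|\No_n\|_\HS\lesssim n^{s+d/2-1}$. Together with \eqref{eq:B} and $s>1$, this proves the upper bounds in \ref{ga} and \ref{gb}.

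\emph{Step 3: Lower bounds.}
Let $\mathcal Z_n$ be the set of all $Z_{n+1,Y}$ with $n/4\le\deg Y\le n/2$. It has $\asymp n^{d-1}$ elements. Each $Z\in\mathcal Z_n$ is the member $e_j$ of its chain for some $j\asymp n$, and $w=Z-\Go Z=b_{jj}q_j$. Lemma~\ref{lem:chol} and \eqref{eq:perturb} show that
\[
\|w\|\asymp n^{s-1/2},\qquad\|\Pi_nw\|\lesssim n^{2s}\,n^{-s-3/4}=n^{s-3/4}.
\]
Put $n'=\lfloor n/5\rfloor$. Then $\Qo_{n'}w=w$, since all members of the chain have degree at least $n/4$. From $\No_n^*Z=Z-w+\Pi_nw$ we obtain, for large $n$ and some $c_1>0$,
\begin{equation}\label{eq:lower}
\|\Qo_{n'}\No_n^*Z\|\ge c_1n^{s-1/2}\qquad\text{for all }Z\in\mathcal Z_n .
\end{equation}
This completes \ref{ga}. Since $\Bo_n^*Z=0$ and $\No_n^*Z\in\X_n$, we also have
\[
\|\Ro_n^*Z\|=\|\Bo_n^*\No_n^*Z\|\ge\sigma_{n'}^{-1}\|\Qo_{n'}\No_n^*Z\|\gtrsim n^{s+d/2-1}.
\]
One $Z$ gives the lower bound for $\|\Ro_n\|$. Summing squares over $\mathcal Z_n$ gives the one for $\|\Ro_n\|_\HS$.

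\emph{Step 4: The bias.}
Let $e$ run through all Zernike polynomials of degree greater than $n$. By \ref{m1}, \eqref{eq:equiv} and \eqref{eq:diag},
\[
\bias(\Bo_n)^2=\sum[e,e]\asymp\sum_{k>n}k^{d-1-2s}\asymp n^{d-2s}.
\]
The independence in the proof of Lemma~\ref{lem:trained} gives $\bias(\Bo_n)^2-\bias(\Ro_n)^2=\E\|\No_nx\|^2$. By \eqref{eq:decomp}, \eqref{eq:perturb} and Step 2,
\[
\E\|\No_nx\|^2=\sum[\No_n^*e,\No_n^*e]\lesssim\sum\bigl(|\Go e|_s^2+|e|_{s+1}^2+|\Go e|_{s+1}^2\bigr)\lesssim n^{d-1-2s}.
\]
This proves \ref{gc}.
\end{proof}

The large Lipschitz constant is shared by all networks, linear or not, whose loss is close enough to the minimum.

\begin{corollary}[Approximate minimizers]\label{cor:near}
In the setting of Theorem~\ref{thm:growth} there is $c>0$ such that, for large $n$, every Lipschitz map $\No\colon\X_n\to\X$ with $\ell_n(\No)\le(1+cn^{-2})\,\ell_n(\No_n)$ has Lipschitz constant at least $cn^{s-1/2}$.
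\end{corollary}

\begin{proof}
Suppose that $\No$ has Lipschitz constant $L\le c_1n^{s-1/2}/2$. For $Z\in\mathcal Z_n$ put $F_Z=\langle\No(\cdot),Z\rangle$ and $p_Z=\E\nabla F_Z(\Po_nx)\in\X_n$. Then $\|p_Z\|\le L$. By Gaussian integration by parts, $\langle x,p_Z\rangle$ is the mean square projection of $F_Z(\Po_nx)$ onto the linear functions of $\Po_nx$. Hence \ref{m1}, \eqref{eq:inverse} and \eqref{eq:lower} give
\begin{align*}
\ell_n(\No)-\ell_n(\No_n)&=\E\|\No(\Po_nx)-\No_nx\|^2
\ge\sum_{Z\in\mathcal Z_n}[p_Z-\No_n^*Z,\,p_Z-\No_n^*Z]\\
&\gtrsim n^{d-1}\,n^{-4s}\,n^{2s-1}\asymp n^{-2}\,\ell_n(\No_n).
\end{align*}
For small $c$, this contradicts the assumption on the loss.
\end{proof}

\subsection{Convergence rates}

As in \cite{regnet}, each method is given the truncation level that minimizes its mean error.

\begin{theorem}[Exact convergence rates]\label{thm:rates}
For a prior of Mat\'ern type of order $s>d/2$ we have, as $\delta\to0$,
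\begin{align*}
\inf_n\err(\Bo_n,\delta)&\asymp\delta^{\frac{2s-d}{2s-1}},&
\inf_n\err(\Ro_n,\delta)&\asymp\delta^{\frac{2s-d}{4s-2}},\\
\inf_n\errw(\Bo_n,\delta)&\asymp\delta^{\frac{2s-d}{2s+d-1}},&
\inf_n\errw(\Ro_n,\delta)&\asymp\delta^{\frac{2s-d}{4s+d-3}}.
\end{align*}
Both exponents of the trained method are smaller than $1/2$, and smaller than the corresponding exponents of truncated SVD.
\end{theorem}

\begin{proof}
For each fixed $n$, both methods have finite rank and hence, by \ref{m1}, positive bias. Only large $n$ therefore matter as $\delta\to0$. By \eqref{eq:split}, \eqref{eq:B} and Theorem~\ref{thm:growth}, each error is then of order $n^{-a}+\delta n^b$ with $a=s-d/2$. In the first row, $b=(d-1)/2$ and $b=s+d/2-1$. In the second row, $b=d-1/2$ and $b=s+d-3/2$. The minimum over $n$ is of order $\delta^{a/(a+b)}$ and is attained at $n\asymp\delta^{-1/(a+b)}$. The last assertion follows from $d\ge2$ and $s>1$.
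\end{proof}

\section{Further cases}\label{sec:cases}

We now show that the instability extends well beyond Mat\'ern priors, and that a constraint during training removes it.

\subsection{General Gaussian priors}

The next result requires only two-sided Sobolev bounds, whose orders may differ. It applies, for example, to anisotropic stationary fields multiplied by a smooth function without zeros in $\overline\Omega$.

\begin{theorem}[Failure of adaptedness]\label{thm:general}
Let $x$ be centered Gaussian with
\[
\|f\|_{-t}^2\lesssim[f,f]\lesssim\|f\|_{-s}^2\quad\text{for all }f\in\X,\qquad\text{where }d/2<s\le t<2s-1/2 .
\]
Then $\max_{k<n}\|\No_k\|\gtrsim n^{2s-t-1/2}$ for large $n$. Moreover, $\sup_n\|\Ro_n\Ao u\|=\infty$ for all $u$ in a dense $G_\delta$ subset of $\X$. Both conditions of Definition~\ref{def:adapted} fail.
\end{theorem}

\begin{proof}
Take a nonzero $p\in\X_n$ with $\|p\|\gtrsim n^{2s}\|p\|_{-s}$ from Lemma~\ref{lem:inverse}. Put $p_0=\Pi_0p$ and $p_k=(\Pi_k-\Pi_{k-1})p\in\X_k$ for $1\le k\le n$. Then $p=\sum p_k$ and $[p,p]=\sum[p_k,p_k]$.

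For $k\ge1$ we have $\Pi_{k-1}p_k=0$, which by \eqref{eq:adjoint} means $\Po_{k-1}p_k=-\No_{k-1}^*\Qo_{k-1}p_k$. The second estimate in \eqref{eq:inverse}, with $t$ in place of $s$, gives
\[
\|p_k\|\le(1+\|\No_{k-1}\|)\,\|\Qo_{k-1}p_k\|\lesssim(1+\|\No_{k-1}\|)\,n^t\,[p_k,p_k]^{1/2}.
\]
Also $\|p_0\|\lesssim[p_0,p_0]^{1/2}$. Summation and the Cauchy--Schwarz inequality yield
\[
n^{2s}\|p\|_{-s}\lesssim\|p\|\lesssim n^{t+1/2}\bigl(1+\max_{k<n}\|\No_k\|\bigr)\|p\|_{-s}.
\]
This is the first claim. The others follow from the uniform boundedness principle, since $\Ro_n\Ao=\Po_n+\No_n$.
\end{proof}

\subsection{Images with a dark margin}

Tomographic phantoms usually vanish near the boundary of the field of view. In this situation the noise amplification is exponential, and no Gaussian assumption is needed.

\begin{theorem}[Exponential instability]
Let $x$ vanish outside $\varrho\Omega$ almost surely, where $0<\varrho<1$. Assume that $\Po_nx$ has full support in $\X_n$ and that \eqref{eq:loss} has a continuous minimizer $\No_n$. Then
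\begin{equation}\label{eq:exp}
\err(\Ro_n,\delta)\ge\delta\,\sigma_n^{-1}\varrho^{-n-d/2}.
\end{equation}
If $x$ is a Mat\'ern field of order $s$ cut off outside $\varrho\Omega$, then $\inf_n\err(\Ro_n,\delta)\gtrsim|\log\delta|^{d/2-s}$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Continuous maps are dense among the square integrable ones, so $\Po_nx+\No_n(\Po_nx)=\E(x\mid\Po_nx)$ almost surely. By continuity and full support, for every $p\in\X_n$ the function $p+\No_n(p)$ vanishes outside $\varrho\Omega$, and $\No_n(p)\in\X_n^\perp$.

Take $Z=Z_{n,Y}$ with $\deg Y=n$. This polynomial is homogeneous, so $\|Z\|_{L^2(\varrho\Omega)}=\varrho^{n+d/2}$. For the noise $z=\delta\Ao Z/\sigma_n$, the error $v=\Ro_n(\Ao x+z)-x$ vanishes outside $\varrho\Omega$ and satisfies $\langle v,Z\rangle=\delta/\sigma_n$. The Cauchy--Schwarz inequality gives \eqref{eq:exp}.

For the cut-off Mat\'ern field, $[\cdot,\cdot]$ is positive definite on $\X_n$, so the assumptions hold by Lemma~\ref{lem:trained}. Here $\Ro_n\Ao x$ is the conditional mean of the field on $\varrho\Omega$, given its moments over $\varrho\Omega$ up to degree $n$. After rescaling to the unit ball, Theorem~\ref{thm:growth}\ref{gc} gives $\bias(\Ro_n)\gtrsim(n+1)^{d/2-s}$. By \eqref{eq:exp}, an error below one requires $n\lesssim|\log\delta|$.
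\end{proof}

\subsection{Training with a Lipschitz bound}\label{sec:cap}

Controlling the Lipschitz constant during training was suggested for null space networks in \cite{nullspace}. For RegNets, it also enforces the limit condition of Definition~\ref{def:adapted}. In this subsection $\Ao$ is any bounded linear operator, $(\Bo_\al)_{\al>0}$ is any filter-based regularization, and $\Po$ is the orthogonal projection onto $\ker(\Ao)^\perp$. Fix $L>0$, let $\mathcal L$ be the set of $L$-Lipschitz maps $\X\to\X$, and put
\[
J_\al(\No)^2\coloneqq\E\|x-\Bo_\al\Ao x-\No(\Bo_\al\Ao x)\|^2 .
\]

\begin{theorem}[Constrained training yields RegNets]\label{thm:cap}
Let $\No_\al\in\mathcal L$ satisfy $J_\al(\No_\al)\le\inf_{\mathcal L}J_\al+\varepsilon_\al$, where $\varepsilon_\al\to0$ as $\al\to0$, and put $\Ro_\al=(\Id+\No_\al)\Bo_\al$. Then
\begin{equation}\label{eq:cap}
\err(\Ro_\al,\delta)\le(2+L)\,\err(\Bo_\al,\delta)+\varepsilon_\al .
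\end{equation}
If $\Po x$ has full support in $\ker(\Ao)^\perp$, then $(\No_\al)_{\al>0}$ is adapted, and its limit on $\ker(\Ao)^\perp$ does not depend on the filter.
\end{theorem}

\begin{proof}
We have $\err(\Ro_\al,\delta)\le J_\al(\No_\al)+(1+L)\delta\|\Bo_\al\|$. Comparison with the zero network gives $J_\al(\No_\al)\le\bias(\Bo_\al)+\varepsilon_\al$. Now \eqref{eq:cap} follows from \eqref{eq:split}.

Put $J_0(\No)^2=\E\|x-\Po x-\No(\Po x)\|^2$. Uniformly on $\mathcal L$, dominated convergence gives
\[
|J_\al-J_0|\le(1+L)\bigl(\E\|\Po x-\Bo_\al\Ao x\|^2\bigr)^{1/2}\to0 .
\]
Hence $J_0(\No_\al)\to\inf_{\mathcal L}J_0$. Since $\mathcal L$ is convex, the parallelogram identity shows that $\No_\al(\Po x)$ is Cauchy in mean square.

Let $u\in\ker(\Ao)^\perp$ and $r>0$. The event $\|\Po x-u\|\le r$ has some probability $\theta>0$, and
\[
\|\No_\al(u)-\No_{\al'}(u)\|\le2Lr+\theta^{-1/2}\bigl(\E\|\No_\al(\Po x)-\No_{\al'}(\Po x)\|^2\bigr)^{1/2}.
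\]
Thus $\No\coloneqq\lim_{\al\to0}\No_\al\circ\Po$ exists pointwise, belongs to $\mathcal L$, and minimizes $J_0$.

By strict convexity and full support, all minimizers of $J_0$ in $\mathcal L$ agree on $\ker(\Ao)^\perp$. In particular, $\No$ is independent of the filter. The map $(\Id-\Po)\No\in\mathcal L$ has no larger loss, so $\No$ takes values in $\ker(\Ao)$. Finally,
\[
\|\No_\al(\Bo_\al\Ao u)-\No(u)\|\le L\|\Bo_\al\Ao u-u\|+\|\No_\al(u)-\No(u)\|\to0 .\qedhere
\]
\end{proof}

\section{Example: planar tomography}\label{sec:example}

For $d=2$, Theorems~\ref{thm:growth} and~\ref{thm:rates} give the following orders. The first row is the field with exponential covariance function.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|cc|cc}
 & & \multicolumn{2}{c|}{bounded noise} & \multicolumn{2}{c}{white noise}\\
$s$ & $\|\No_n\|$ & truncated & continued & truncated & continued\\ \hline
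$3/2$ & $n$ & $\delta^{1/2}$ & $\delta^{1/4}$ & $\delta^{1/4}$ & $\delta^{1/5}$\\
$2$ & $n^{3/2}$ & $\delta^{2/3}$ & $\delta^{1/3}$ & $\delta^{2/5}$ & $\delta^{2/7}$\\
$3$ & $n^{5/2}$ & $\delta^{4/5}$ & $\delta^{2/5}$ & $\delta^{4/7}$ & $\delta^{4/11}$
\end{tabular}
\end{center}

\subsection{Discussion}

The instability comes from the gap between the two exponents in \eqref{eq:inverse}. A Zernike coefficient of degree $n$ has standard deviation of order $n^{-s}$. Certain normalized combinations of retained coefficients have standard deviation of order only $n^{-2s}$. Exact data let the network rely on such faint signals, which noise then overwhelms.

Validation on exact data from the prior does not reveal the problem. There the trained method has a smaller mean error than truncated SVD, and $\Ro_n\Ao x=\E(x\mid\Po_nx)$ converges to $x$ almost surely by the martingale convergence theorem.

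In the experiments of \cite{regnet}, the learned methods reach their smallest error with fewer singular values than truncated SVD. The same shift occurs here: for bounded noise, the best degree drops from the order $\delta^{-2/(2s-1)}$ to $\delta^{-1/(2s-1)}$. In our model it is caused by noise amplification, so such a shift is not in itself a sign of improvement.

Our results do not contradict the gains reported in \cite{regnet}, which concern a U-net, ellipse phantoms and a discretized sparse-angle transform. Theorem~\ref{thm:rates} concerns the exact loss minimizer and full angular data. For approximate minimizers we claim only the Lipschitz bound of Corollary~\ref{cor:near}.

\subsection{Extensions}

For linear networks, the loss \eqref{eq:loss} depends only on second moments. Theorems~\ref{thm:growth}, \ref{thm:rates} and~\ref{thm:general} therefore hold for the best linear continuation under any centered prior with the stated covariance. Exact rates for nonlinear networks under non-Gaussian priors, and for sparse or limited angles, remain open.

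\section{Conclusion}\label{sec:conclusion}

We determined the stability and the convergence rates of the continued SVD trained on exact Radon data of Mat\'ern images. Training lowers the squared error for exact data by a fraction $\mathcal O(1/n)$, and raises the noise amplification by a factor of order $n^{s-1/2}$. For bounded noise this halves the convergence order. The uniform Lipschitz bound in the definition of RegNets thus does not follow from training and has to be imposed. Once it is imposed, the classical rate is retained, and for priors with full support training supplies the remaining hypothesis of the convergence theory.

\end{document}
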